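# Taper: Rate-Optimal Error Feedback for Tensor-Parallel Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-parallel transformer runs one all-reduce per block, and a low-bit all-reduce adds a rounding error each time. Xie, Xie, Lin and Toh proved that error feedback keeps the relative mean-square output error of $N$ blocks bounded as $N$ grows, to first order. We show that under the same hypotheses, and with no more bits in total, this error can be made to decay as $1/N$. Our scheme, Taper, combines feedback with a bit width that drops by one whenever the depth doubles. Once the average width exceeds a threshold independent of $N$, the same rate holds with high probability for the full nonlinear error. We also weaken the assumption on how the network amplifies perturbations, and give a quantizer for which the noise model can be proved. Finally, we prove a lower bound for all protocols that evaluate each block once, as a black box. It shows that the rate $1/N$ is optimal and that no fixed-width protocol achieves any decay.

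**Keywords:** Tensor parallelism, error feedback, bit allocation, stochastic rounding, communication lower bounds.

## 1 Introduction

In tensor parallelism, several GPUs each compute a summand of a block's output, and an all-reduce adds the summands before the next block can start [2]. Quantizing this exchange saves bandwidth, but every later block then reads a perturbed hidden state. We ask how small the output error can be when a pass of $N$ calls may use $b$ bits per value on average.

The best guarantee we know of is the propagation theorem for Echo [1, Theorem 2]. Echo uses $b$ bits in every call and subtracts each rounding error from later calls. If $\bar q$ is the relative size of one rounding error, the linearized output error has relative mean square $O(\bar q^2)$ at every depth. The theorem does not bound the actual error. The accompanying estimate of the second-order term grows as $\bar q^2\sqrt N$, and it applies only up to a stopping time whose distribution is not controlled.

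Both limitations come from the early calls. After feedback, an error of size $q_k$ at call $k$ adds about $q_k^2N/k^2$ to the squared output error. The weights $N/k^2$ have arithmetic mean of order $1$ and geometric mean of order $1/N$. A fixed width pays the first mean, and a good allocation of bits pays the second. Taper gives call $k$ the width $b-1+\lfloor\log_2(N/k)\rfloor$, whose average is below $b$. The factor $N$ gained in this way is also just enough to stop the growth of the second-order term.

This paper makes four contributions.

1. **A faster rate.** Under the hypotheses of [1], we improve the bound $O(\bar q^2)$ to $O(\bar q^2/N)$ at the same total communication. The excess amplifications $\varepsilon_k$ need only satisfy $\frac1N\sum_k k\varepsilon_k=O(1)$, in place of $\sum_k\varepsilon_k=O(1)$ (Corollary 1).
2. **A nonlinear guarantee.** Above a depth-independent average width, the rate holds for the actual output with high probability. There is no stopping time and no factor $\log N$ (Theorem 1).
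3. **A quantizer that satisfies the noise model.** It needs only a bound on the partial outputs of the blocks (Proposition 1).
4. **A matching lower bound.** It covers interactive, randomized and adaptive protocols. On two GPUs it matches our upper bound up to an absolute constant (Theorem 2 and Corollary 2).

| | Fixed width | Best widths of average $b$ |
|---|---|---|
| No feedback | $O(\log N)$ [1] | $\Omega(1)$ (Proposition 2) |
| Feedback | $O(1)$ [1], optimal by Theorem 2 | $O(1/N)$ (Corollary 1), optimal by Theorem 2 |

*Table 1. Worst-case relative mean-square first-order error as a function of depth, in units of $\bar q^2$.*

## 2 Related Work

Three lines of work bear on this paper: quantized collectives, error feedback across layers, and bit allocation.

The first line builds low-bit collectives. Flash Communication [3] and Echo [1] quantize twice per call, on the way to the GPU that forms a sum and on the way back. Echo is the closest work to ours. We take from it the model, the feedback filter, and the expression of the linearized error through partial sums. Its experiments also find that raising the first half of the calls from 4 to 8 bits helps on long generations. That policy costs 50% more traffic and is not analyzed there.

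The second line studies feedback. The mechanism is classical, and Seide et al. [6] applied it to gradients. Soltanalian [4] and Patel and Soltanalian [5] analyze it along residual networks whose steps shrink as $1/N$. They obtain depth-independent worst-case bounds, also for nonlinear networks, and [5] gives the exact worst-case linear gain. Their depth-independent bounds require the block Jacobians to have bounded total norm. In the pre-normalization scaling studied here, that total can be of order $\sqrt N$.

The third line distributes a bit budget. Assigning bits by the logarithm of a sensitivity goes back to Huang and Schultheiss [9]. Paying for amplification with extra bits underlies control under communication constraints [10]. Related allocations appear in sequential source coding [11] and mixed-precision weight quantization [12]. Lin, Kostina and Hassibi [13] pair feedback with a converse for quantized gradient methods, and the last step of our lower bound is a volume argument of the kind standard in such converses. The allocation principle is therefore old. To our knowledge, the rate it yields together with feedback, the nonlinear bound in this scaling, and the lower bound for forward passes are new.

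## 3 Problem Formulation

### 3.1 The compensated forward pass

The hidden state lies in $\mathbb R^d$. Block $k\in\{0,\dots,N-1\}$ is a map $F_k=\sum_{i=1}^PF_{k,i}$, and GPU $i$ holds the *shard* $F_{k,i}$. The exact and quantized passes start from the same $z_0$ and follow

$$
z_{k+1}=z_k+F_k(z_k),\qquad \hat z_{k+1}=\hat z_k+F_k(\hat z_k)+\rho_{k+1}.\tag{1}
$$

We number the calls from $1$ to $N$, so call $k$ produces $\hat z_k$. It injects a rounding error $\delta_k$, and its net error after feedback is

$$
\rho_k=\delta_k-\sum_{s<k}w_{k-1-s}\,\delta_s.\tag{2}
$$

The weights $w_0,w_1,\dots$ are nonnegative, sum to one, and have finite mean $\mu=\sum_r rw_r$. This includes single-step feedback, $w_0=1$. It also includes the two moving averages of Echo at unit gain, the setting of [1, Theorem 2]. Local arithmetic is exact.

Write $E_k=\hat z_k-z_k$, let $J_k$ be the Jacobian of $F_k$ at $z_k$, and set

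$$
\Phi_{n,j}=(I+J_{n-1})\cdots(I+J_j),\qquad r_k(v)=F_k(z_k+v)-F_k(z_k)-J_kv,
$$

with $\Phi_{n,n}=I$. These objects are deterministic. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

### 3.2 The noise process and the bit budget

Call $k$ uses $b_k$ bits per value, subject to $\sum_kb_k\le Nb$ for an integer $b$. One more bit halves the quantization step. If $q$ is the noise level at $b$ bits, the level at call $k$ is therefore

$$
q_k=q\,2^{b-b_k}.\tag{3}
$$

Let $\mathbb E_{k-1}$ denote expectation given the history before call $k$. We consider two noise models.

- **Bounded model.** $\mathbb E_{k-1}\delta_k=0$, $\ \mathbb E_{k-1}\delta_k\delta_k^\top\preceq(q_k^2/d)I$, and $\|\delta_k\|\le q_k$.
- **Sub-Gaussian model.** $\mathbb E_{k-1}e^{\langle u,\delta_k\rangle}\le e^{q_k^2\|u\|^2/(2d)}$ for all $u\in\mathbb R^d$.

The bounded model is the one assumed in [1]. The sub-Gaussian model implies the same mean and covariance conditions, by expansion at $u=0$. Section 4.2 proves it, together with (3), for a concrete quantizer.

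### 3.3 Conditions on the network

Put $\sigma_k^2=\|z_k\|^2/d$, $\Delta_k=\sigma_{k+1}^2-\sigma_k^2$ and $\bar q=q/(\sqrt d\,\sigma_1)$. The hypotheses of [1, Theorem 2] include the following, with all $\varepsilon_k\ge0$.

- **(R1)** $0<\Delta_{\min}\le\Delta_k\le\Delta_{\max}$.
- **(R2)** $\|J_k\|_F^2\le dC_0\Delta_k/\sigma_k^2$.
- **(R3)** $\|r_k(E_k)\|\le\bar h\|E_k\|^2/(2\sigma_k^2\sqrt d)$.
- **(R4)** $\|(I+J_k)X\|_F^2\le(1+\varepsilon_k)(\sigma_{k+1}^2/\sigma_k^2)\|X\|_F^2$ for $X=\Phi_{k,j+1}$ and $X=\Phi_{k,j+1}J_j$, where $1\le j<k$.
- **(R5)** $\sum_k\varepsilon_k\le\Lambda$.

Conditions R4 and R5 come from the bounded-reinforcement assumption of [1]. That assumption also covers a family of second-order terms, which we do not need.

## 4 The Tapered All-Reduce

### 4.1 The bit schedule

A *profile* is a sequence $\ell_1\ge\dots\ge\ell_N=0$, and $\bar\ell$ denotes its mean. It allows the network to amplify a perturbation between depth $k$ and the output by

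$$
G_k=2^{\ell_k}\sqrt{N/k}.
$$

The factor $\sqrt{N/k}$ is the growth of the hidden state itself, and $\ell_k$ measures any excess in bits. Taper uses the widths

$$
b_k=b-1+\lfloor\log_2(N/k)\rfloor+\lfloor\ell_k-\bar\ell\rfloor.\tag{4}
$$

The smallest is $b_N=b-1-\lceil\bar\ell\rceil$, which we assume is positive.

The *basic schedule* is the case $\ell\equiv0$, and it needs no knowledge of the network. For $N=56$ and $b=4$, it assigns the widths $8,7,6,5,4,3$ to consecutive runs of $1,2,4,7,14,28$ calls. The total is 221 bits, against 224 at fixed width.

**Lemma 1 (budget).** *The widths (4) are nonincreasing and satisfy $\sum_kb_k<Nb$. Moreover,*
$$
q_kG_k\le8\cdot2^{\bar\ell}q\sqrt{k/N},
$$
*with $4$ in place of $8$ for the basic schedule.*

### 4.2 Quantization

Split the coordinates into $P$ equal segments, each owned by one GPU. In a call, the other $P-1$ GPUs send rounded copies of their segment to its owner. The owner adds them to its own segment, rounds the sum, and broadcasts it. Every GPU uses the broadcast value.

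Fix a scale $M$ and put $\gamma_k=M2^{3-b_k}$. Senders round to the grid $\gamma_k\mathbb Z$ and owners to $P\gamma_k\mathbb Z$. Each entry is rounded independently and without bias to a neighboring grid point, as in QSGD [8].

Every sender and owner remembers its own rounding errors $\xi_1,\xi_2,\dots$, as in DoubleSqueeze [7]. To transmit $x$ at call $k$, it rounds
$$
x'=x-\sum_{s<k}w_{k-1-s}\,\xi_s
$$
and records $\xi_k$, the rounded value minus $x'$.

Echo instead stores each GPU's input minus a $1/P$ share of the output. Both choices give (2), but at unit gain Echo's choice can make the quantizer inputs grow. For example, if $w_0=1$ and two GPUs contribute $v$ and $-v$ in every call, their inputs at call $k$ differ by $2kv$. Local rounding errors stay within one grid step.

**Proposition 1 (realization).** *Let $b_1\ge\dots\ge b_N$. With unbounded integer codes, this collective satisfies (2), (3) and the sub-Gaussian model, with $q=6PM\sqrt d\,2^{-b}$. The codes of call $k$ fit in $b_k$ bits per value in each of the following cases.*

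*(a) $b_k\ge3$, and all entries of the partial outputs in that call have magnitude at most $M$.*

*(b) $b_k\ge7$, and all segments of those partial outputs have root-mean-square entry at most $M$.*

Case (a) uses ordinary integer codes, and case (b) encodes each segment jointly. If a code does not fit, the actual protocol sends zero, so it always respects the budget.

## 5 Theoretical Guarantees

### 5.1 Decomposition of the output error

Subtracting the recursions in (1) gives $E_n=L_n+R_n$, where

$$
L_n=\sum_{k=1}^n\Phi_{n,k}\rho_k,\qquad R_n=\sum_{k=1}^{n-1}\Phi_{n,k+1}r_k(E_k).\tag{5}
$$

The linearized deviation $L_N$ is the quantity bounded in [1, Theorem 2]. We bound both parts under one assumption, which Corollary 1 derives from R1–R4.

**Assumption 1 (amplification profile).** There are a profile $\ell$ and constants $A,h\ge0$ and $\theta\in(0,\infty]$ such that, for $1\le k<n\le N$,

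$$
\|\Phi_{n,k+1}J_k\|_F\le A\sqrt{\frac dk}\,\frac{G_k}{G_n},\tag{6}
$$

$$
\|\Phi_{n,k+1}r_k(v)\|\le\frac hk\,\frac{G_k}{G_n}\,\|v\|^2\quad\text{whenever }\|v\|\le\theta\sqrt k.\tag{7}
$$

As with R3, it suffices that (7) hold at the deviations $v=E_k$ that occur.

### 5.2 Bounds that decay with depth

**Theorem 1 (propagation).** *Suppose Assumption 1 and either noise model hold, with $b_1\ge\dots\ge b_N$. Define*

$$
V^2=(1+\mu)^2\Big[\max_k\,(q_kG_k)^2+A^2\sum_{k=1}^{N-1}\frac{(q_kG_k)^2}{k}\Big].
$$

*For $p\in(0,1)$, let $t_p^2=12V^2\log(2/p)$ in the sub-Gaussian model and $t_p^2=6dV^2\log(2/p)$ in the bounded model.*

*(i) $\mathbb E\|L_N\|^2\le V^2$.*

*(ii) On an event of probability at least $1-p$, $\|L_N\|\le t_p$.*

*(iii) If $6ht_p\le1$ and $2t_p\le\theta$, then on the same event*
$$
\|E_N\|\le2t_p,\qquad\|E_N-L_N\|\le4ht_p^2,\qquad\|E_k\|\le2t_p\sqrt k\quad(0\le k\le N).
$$

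*For the schedule (4),*

$$
V^2\le64\cdot4^{\bar\ell}(1+\mu)^2(1+A^2)\,q^2,\tag{8}
$$

*with $16$ in place of $64$ for the basic schedule.*

Bound (8) is absolute. The output is off by a constant multiple of one rounding error, although the norm of the hidden state grows as $\sqrt N$.

The last inequality in (iii) also rules out overflow. Suppose a case of Proposition 1 holds whenever the input of each block $k$ lies within $\theta\sqrt k$ of $z_k$. Then every code fits on the event of the theorem, so (iii) holds for the actual finite-bit protocol with no assumption on its noise.

**Corollary 1 (the setting of Echo).** *Let $\kappa=\Delta_{\max}/\Delta_{\min}$, and assume either noise model.*

*(a) Under R1–R5, Theorem 1 applies to the basic schedule with $\theta=\infty$, $A^2=\kappa^2C_0e^\Lambda$ and $h=\bar h\sqrt{\kappa e^\Lambda}/(2\Delta_{\min})$. In particular,*

$$
\frac{\mathbb E\|L_N\|^2}{d\sigma_N^2}\le\frac{V^2}{d\sigma_N^2}\le16(1+\mu)^2\big(1+\kappa^2C_0e^\Lambda\big)\frac{\sigma_1^2}{\Delta_{\min}}\cdot\frac{\bar q^2}{N}.\tag{9}
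$$

*(b) Under R1–R4 alone, Theorem 1 applies to the schedule (4) for $\ell_k=\frac12\sum_{j=k}^{N-1}\log_2(1+\varepsilon_j)$, with $\theta=\infty$, $h=\bar h\sqrt\kappa/(2\Delta_{\min})$ and*

$$
V^2\le64(1+\mu)^2(1+\kappa^2C_0)\,e^{\bar\Lambda}q^2,\qquad\bar\Lambda=\frac1N\sum_kk\,\varepsilon_k.
$$

For comparison, [1, Theorem 2(i)] bounds the left side of (9), at fixed width, by

$$
2\Big[\tau_2\frac{\sigma_1^2}{\sigma_N^2}+(1+\mu)^2C_0e^\Lambda\Big]\bar q^2,
$$

where $\tau_2$ is a constant of the filter. The second term does not decay with depth. Bound (9) gains a factor of order $N$, and Theorem 1(ii) gains the same factor over the tail bound of [1].

Part (b) covers networks that [1] excludes. For instance, $\varepsilon_k=c/k$ permits amplification by any fixed power of the depth. Then $\Lambda$ grows as $c\log N$, while $\bar\Lambda\le c$.

The condition $6ht_p\le1$ asks for a minimum average width, and this minimum does not depend on $N$. In the sub-Gaussian model it requires $\bar q\sqrt{d\log(2/p)}$ to be below a constant. If the propagators also satisfy $\|\Phi_{n,k+1}\|\le\chi G_k/G_n$, the proof gives $h=\chi\bar h/(2\Delta_{\min}\sqrt d)$, and the dimension drops out.

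### 5.3 Optimality of the schedule

A *one-pass protocol* on two GPUs works as follows. Both GPUs know $z_0$ and share a random seed. GPU 1 has black-box access to its shards $F_{0,1},\dots,F_{N-1,1}$. It evaluates each of them once, in order, at a point of its choice, and finally outputs $\hat z_N$. GPU 2 knows its own shards completely and sees everything GPU 1 has seen.

GPU 1 may request a bit from GPU 2 at any time. Each of its actions is a measurable function of the seed, its earlier evaluations and the bits received. The model allows arbitrary vector quantizers, nonlinear feedback and data-dependent widths. It contains Echo and Taper. In Taper, GPU 1 receives $b_kd$ bits in call $k$.

**Theorem 2 (lower bound).** *Let $d\ge6$ be even and $1\le n\le N-1$. There is a distribution on two-GPU networks with linear blocks, all satisfying R1–R5 with*
$$
\sigma_0=\Delta_{\min}=\Lambda=1,\qquad\Delta_{\max}=2e,\qquad C_0=4e,\qquad\bar h=0,
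$$
*that has the following property. If GPU 1 in a one-pass protocol always receives at most $B$ bits before evaluating $F_{n,1}$, then with probability at least $1/200$,*

$$
\|\hat z_N-z_N\|^2\ge\frac d{1400}\cdot\frac Nn\cdot4^{-B/(n(d-3))}.
$$

Communication after that evaluation is unrestricted, and it does not help. GPU 1 has by then evaluated its shards at slightly wrong points, and the answers do not determine their values at the right points.

To compare the two bounds, let $\mathcal N$ be the class of two-GPU networks with the following two properties. Assumption 1 holds with $\ell\equiv0$, $A=4$, $h=d^{-1/2}$ and $\theta=\sqrt d$. Every segment of $F_{k,i}(z)$ has root-mean-square entry at most $8$ when $\|z-z_k\|\le\sqrt{dk}$. A protocol *achieves accuracy* $\alpha$ if, on every network in $\mathcal N$, its error is at most $\alpha$ with probability at least $0.999$.

**Corollary 2 (optimal accuracy).** *There are absolute constants $b_0,c,C>0$ such that the following hold for even $d$ and $b_0\le b\le\min(N,d)$.*

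*(a) Taper achieves accuracy $C\sqrt d\,2^{-b}$, and GPU 1 receives fewer than $Nbd$ bits.*

*(b) No one-pass protocol with a budget of $Nbd$ bits achieves accuracy $c\sqrt d\,2^{-b}$.*

*(c) No one-pass protocol limited to $bd$ bits per call achieves accuracy $c\sqrt{Nd}\,2^{-b}$.*

By (c), the dependence on depth in [1] is the best possible at fixed width. Theorem 2 also forces a logarithmic taper. Any protocol with the accuracy in (a) needs a budget of at least $n(d-3)\big(b+\frac12\log_2(N/n)-O(1)\big)$ bits for its first $n$ calls, for every $n<N$.

The last result shows what fails when either ingredient of Taper is removed. Part (b) builds on the curvature example of [1, Proposition 2(b)].

**Proposition 2 (sharpness).** *There is a network satisfying R1–R5 at every depth, with absolute constants and $\Lambda=0$, for which the following hold under suitable noise obeying both models.*

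*(a) Without feedback, that is, with $\rho_k=\delta_k$, every schedule of average width at most $b$ has $\mathbb E\|L_N\|^2\ge Nq^2$.*

*(b) At fixed width, for any filter $w$ and any $q>0$, we have $\|E_N\|/\|z_N\|\to\infty$ with probability at least $1/2$.*

## 6 Conclusion

Feedback concentrates the sensitivity of a forward pass in its first calls. Moving bits to those calls lowers the squared output error by a factor of the depth, at no cost in total traffic, and brings the nonlinear terms under control. No one-pass protocol has a better rate.

The results concern the forward pass and are theoretical. We have not run Taper on trained models. The constants are not optimized, and we do not claim that the threshold for the nonlinear bound is met at four bits. The lower bound leaves open what can be gained by inspecting the weights or evaluating blocks more than once.

## Appendix A: Complete Theoretical Proofs

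The proofs follow the order of the statements.

### A.1 The schedule and the quantizer

**Proof of Lemma 1.** Both floors in (4) are nonincreasing in $k$. Their sums satisfy

$$
\sum_{k=1}^N\lfloor\log_2(N/k)\rfloor=\sum_{j\ge1}\lfloor N/2^j\rfloor<N,\qquad\sum_{k=1}^N\lfloor\ell_k-\bar\ell\rfloor\le0.
$$

Hence $\sum_kb_k<Nb$. Each floor loses less than one bit, so (3) gives $q_k\le8q(k/N)2^{\bar\ell-\ell_k}$. Multiplying by $G_k$ gives the claim. For $\ell\equiv0$ the second floor loses nothing. ∎

**Proof of Proposition 1.** Each rounding changes the vector to be transmitted by $\xi_k-\sum_{s<k}w_{k-1-s}\xi_s$. On each segment, let $\delta_k$ be the sum of the errors $\xi_k$ of the $P-1$ senders and the owner. Adding their changes gives (2).

Given its input, the error in one entry has mean zero and lies in an interval whose length is the grid step. Apply Hoeffding's lemma first to the owners, conditionally on the senders, and then to the senders. This gives

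$$
\log\mathbb E_{k-1}e^{\langle u,\delta_k\rangle}\le\frac{(P^2+P-1)\gamma_k^2}{8}\|u\|^2\le16P^2M^24^{-b_k}\|u\|^2\le\frac{q_k^2}{2d}\|u\|^2.
$$

Put $\nu=M/\gamma_k=2^{b_k-3}$. The steps are nondecreasing and the weights sum to one. Every entry of a correction is therefore at most one current grid step in magnitude.

In case (a), a sender rounds entries of magnitude at most $(\nu+1)\gamma_k$. This bound is a grid point, so rounding preserves it. The owner then rounds entries of magnitude at most $(\nu+2)P\gamma_k$, again a grid point. Every code takes one of $2\nu+5\le8\nu=2^{b_k}$ values.

In case (b), each correction and each rounding adds at most one grid step to the root-mean-square entry. A sender's code thus has root-mean-square entry at most $\nu+2$, and an owner's at most $\nu+4$. With $m=d/P$, each code lies in $\mathbb Z^m$ and has $\ell_1$ norm at most $m(\nu+4)$. Since $\nu\ge16$, the number of such vectors is at most

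$$
2^m\binom{m(\nu+5)}m\le\big(2e(\nu+5)\big)^m\le(8\nu)^m=2^{b_km}.\qquad∎
$$

### A.2 The linearized deviation

Let $T_m=\sum_{r\ge m}w_r$, so that $\sum_{m\ge0}T_m=1+\mu$. By (2), the partial sums of the net errors are

$$
S_k:=\sum_{j\le k}\rho_j=\sum_{s\le k}T_{k-s}\delta_s.
$$

From $L_{k+1}=(I+J_k)L_k+\rho_{k+1}$ we get $L_{k+1}-S_{k+1}=(I+J_k)(L_k-S_k)+J_kS_k$. Unrolling gives the partial-sum form used in [1]:

$$
L_n=S_n+\sum_{k=1}^{n-1}\Phi_{n,k+1}J_kS_k.\tag{10}
$$

Thus $L_n=\sum_{s\le n}K_{n,s}\delta_s$, with the deterministic matrices

$$
K_{n,s}=T_{n-s}I+\sum_{k=s}^{n-1}T_{k-s}\Phi_{n,k+1}J_k.
$$

**Lemma 2 (weighted variance).** *Under the hypotheses of Theorem 1, for every $n\le N$,*
$$
G_n^2\sum_{s\le n}\frac{q_s^2}d\|K_{n,s}\|_F^2\le V^2.
$$

**Proof.** Put $f_n=q_nG_n$, and $f_k=Aq_kG_k/\sqrt k$ for $k<n$. Since $q_s\le q_k$ for $s\le k$, inequality (6) gives

$$
\frac{G_nq_s}{\sqrt d}\|K_{n,s}\|_F\le\sum_{k=s}^nT_{k-s}f_k.
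$$

By Young's convolution inequality, the squares of the right side sum over $s$ to at most $(1+\mu)^2\sum_kf_k^2\le V^2$. ∎

### A.3 Proof of the propagation theorem

**Part (i).** The $\delta_s$ are martingale differences, so cross terms vanish. The covariance bound and Lemma 2, with $G_N=1$, give
$$
\mathbb E\|L_N\|^2\le\sum_s\frac{q_s^2}d\|K_{N,s}\|_F^2\le V^2.
$$

**Part (ii).** We control one weighted norm of the whole trajectory, which avoids a union bound over depth. Set $\omega_k=1/(kG_k)$. Then $\omega_k\le1/\sqrt{kN}$, so $\sum_{k<N}\omega_k\le2$. Form the stacked vector

$$
X=\big(\sqrt{\omega_1}G_1L_1,\ \dots,\ \sqrt{\omega_{N-1}}G_{N-1}L_{N-1},\ L_N\big)\in\mathbb R^{Nd}.
$$

It equals $\sum_sH_s\delta_s$ for deterministic matrices $H_s$. By Lemma 2,

$$
\sum_s\frac{q_s^2}d\|H_s\|_F^2\le\Big(1+\sum_{k<N}\omega_k\Big)V^2\le3V^2.\tag{11}
$$

We show that $\Pr[\|X\|>t_p]\le p$ in both models.

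For the bounded model we use [14, Theorem 3.5]. It states that a Hilbert-space martingale starting at zero, with increments of norm at most $c_s$, reaches norm $t$ with probability at most $2\exp(-t^2/(2\sum_sc_s^2))$. Take $c_s=q_s\|H_s\|_F$. Then $\sum_sc_s^2\le3dV^2$ by (11), and the claim follows.

For the sub-Gaussian model we use Gaussian linearization, as in [15]. Let $\Sigma=\sum_s(q_s^2/d)H_sH_s^\top$, so that $\operatorname{tr}\Sigma\le3V^2$. Successive conditioning gives $\mathbb Ee^{\langle u,X\rangle}\le e^{u^\top\Sigma u/2}$ for every $u$. With an independent standard Gaussian vector $g$,

$$
\mathbb Ee^{\|X\|^2/(12V^2)}=\mathbb Ee^{\langle g,X\rangle/(\sqrt6V)}\le\mathbb Ee^{g^\top\Sigma g/(12V^2)}=\det\Big(I-\frac\Sigma{6V^2}\Big)^{-1/2}\le\sqrt2.
$$

The last step applies $\prod_i(1-x_i)\ge1-\sum_ix_i\ge\frac12$ to the eigenvalues $x_i$ of $\Sigma/(6V^2)$. Markov's inequality gives the claim.

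The event of the theorem is $\{\|X\|\le t_p\}$, and on it $\|L_N\|\le t_p$.

**Part (iii).** Write $t=t_p$ and suppose $\|X\|\le t$. For $1\le k<N$,

$$
\|L_k\|^2\le\frac{t^2}{\omega_kG_k^2}=\frac{kt^2}{G_k}\le kt^2.
$$

Let $u_n=G_n\|R_n\|$. We prove by induction that $u_n\le4ht^2$, which is at most $\frac23t$ by hypothesis. We have $u_1=0$. If the claim holds for all $k<n$, then for those $k$,

$$
\|E_k\|\le t\sqrt k+\tfrac23t\le2t\sqrt k\le\theta\sqrt k.
$$

So (7) applies to every term of $R_n$ in (5). Using $G_k/k=\omega_kG_k^2$,

$$
u_n\le h\sum_{k<n}\omega_kG_k^2\|E_k\|^2\le2h\sum_{k<n}\omega_k\big(G_k^2\|L_k\|^2+u_k^2\big)\le2h\Big(t^2+2\cdot\frac49t^2\Big)\le4ht^2.
$$

This closes the induction. At $n=N$ it gives $\|R_N\|\le4ht^2$ and $\|E_N\|\le2t$.

Finally, Lemma 1 gives $(q_kG_k)^2\le64\cdot4^{\bar\ell}q^2k/N$, with $16$ for the basic schedule. Substituting this into the definition of $V$ proves (8). ∎

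**Proof of Corollary 1.** For $1\le k<n$, R1 gives $\sigma_k^2\ge k\Delta_{\min}$ and

$$
\frac{\sigma_n^2}{\sigma_{k+1}^2}\le\frac{\sigma_n^2}{\sigma_k^2}\le1+\frac{(n-k)\kappa}k\le\frac{\kappa n}k.
$$

Put $\pi_{k,n}=\prod_{j=k}^{n-1}(1+\varepsilon_j)$. Iterating R4 over the blocks $k+1,\dots,n-1$ gives

$$
\|\Phi_{n,k+1}Y\|_F^2\le\frac{\kappa n}k\,\pi_{k,n}\,\|Y\|_F^2\qquad\text{for }Y\in\{I,J_k\}.
$$

By R2, $\|J_k\|_F^2\le dC_0\kappa/k$. By R3, $\|r_k(E_k)\|\le\bar h\|E_k\|^2/(2k\Delta_{\min}\sqrt d)$. Bounding the operator norm of $\Phi_{n,k+1}$ by its Frobenius norm, we obtain

$$
\|\Phi_{n,k+1}J_k\|_F\le\kappa\sqrt{C_0}\sqrt{\frac dk}\sqrt{\frac{n\pi_{k,n}}k},\qquad
\|\Phi_{n,k+1}r_k(E_k)\|\le\frac{\bar h\sqrt\kappa}{2\Delta_{\min}k}\sqrt{\frac{n\pi_{k,n}}k}\,\|E_k\|^2.
$$

For (a), we have $\pi_{k,n}\le e^\Lambda$ and $G_k/G_n=\sqrt{n/k}$, which give the stated $A$ and $h$. Bound (9) then follows from (8), $q^2=d\sigma_1^2\bar q^2$ and $\sigma_N^2\ge N\Delta_{\min}$.

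For (b), the chosen profile has $G_k/G_n=\sqrt{n\pi_{k,n}/k}$. Assumption 1 therefore holds with $A^2=\kappa^2C_0$ and the stated $h$. Exchanging the order of summation gives $\bar\ell=\frac1{2N}\sum_jj\log_2(1+\varepsilon_j)$, so $4^{\bar\ell}\le e^{\bar\Lambda}$. Now apply (8). ∎

### A.4 The lower bound

**Proof of Theorem 2.** We construct the networks, identify signs that the protocol cannot observe, and show that these signs move the output by the stated amount.

*Step 1: the networks.* Call a matrix a *complex structure* if it is orthogonal and skew-symmetric. In a given even dimension, all complex structures are orthogonally conjugate. They therefore carry a unique probability law invariant under orthogonal conjugation. By uniqueness, this law is also invariant under negation.

Draw $U_0,\dots,U_n,W_0,\dots,W_n$ independently from this law, and put $U_k=W_k=0$ for $k>n$. Set

$$
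a=\frac1{2\sqrt{n+1}},\qquad\lambda_k=\sqrt{\frac{k+2}{k+1}},\qquad F_{k,1}=\lambda_kaU_k,\qquad F_{k,2}=(\lambda_k-1)I+\lambda_kaW_k.
$$

Let $z_0=\sqrt d\,y_0$ for a fixed unit vector $y_0$. Then $z_k=\sqrt{d(k+1)}\,y_k$, where

$$
y_{k+1}=Q_ky_k,\qquad Q_k=I+a(U_k+W_k).
$$

Since $U_k+W_k$ is skew-symmetric with norm at most $2$, every vector $v$ satisfies

$$
\|v\|^2\le\|Q_kv\|^2\le(1+\varepsilon_k)\|v\|^2,\qquad\varepsilon_k=\frac{\mathbf 1\{k\le n\}}{n+1}.\tag{12}
$$

Thus $\|y_k\|^2$ is nondecreasing and lies in $[1,e]$, and

$$
\Delta_k=\|y_{k+1}\|^2+(k+1)\big(\|y_{k+1}\|^2-\|y_k\|^2\big)\in[1,2e].
$$

The matrices $J_k$, $F_{k,1}$ and $F_{k,2}$ have operator norm at most

$$
\frac1{2(k+1)}+\frac{\sqrt2}{\sqrt{k+1}}\le\frac2{\sqrt{k+1}}.\tag{13}
$$

This gives R2 with $C_0=4e$, and R3 is trivial. Because $\lambda_k^2\le\sigma_{k+1}^2/\sigma_k^2$, (12) gives R4 for every matrix $X$, with $\Lambda=1$. In particular, these networks satisfy the full reinforcement assumption of [1].

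*Step 2: hidden signs.* It suffices to prove the bound for each value of the seed, so take the protocol to be deterministic. For $k\le n$, let $x_k$ be the point at which GPU 1 evaluates $F_{k,1}$. If that point is zero, the answer is zero for every $U_k$, and we let $x_k$ denote a fixed unit vector instead.

Since $U_k^2=-I$, the plane spanned by $x_k$ and $U_kx_k$ is invariant under $U_k$, and so is its orthogonal complement. Let $\Pi_k$ be the projection onto that complement. For signs $\tau\in\{\pm1\}^{n+1}$, define the complex structures

$$
U_k^\tau=U_k(I-\Pi_k)+\tau_kU_k\Pi_k.
$$

We claim that, for each fixed $\tau$, the instance $(U^\tau,W)$ has the same law as $(U,W)$ and produces the same execution.

First flip a single sign $\tau_k$. The answer at $x_k$ does not change, so neither does the execution. Condition on all matrices except $U_k$, which fixes $x_k$. Condition further on $U_kx_k$, which fixes $U_k$ on the plane. The conditional law of $U_k$ on the complement is invariant under orthogonal conjugations of the complement, and hence under negation. So the flip preserves the joint law. It leaves every $\Pi_j$ and every other $U_j$ unchanged, so composing single flips proves the claim.

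We may therefore measure the error on the instance $(U^\tau,W)$, with $\tau$ uniform and independent of $(U,W)$. Given $(U,W)$, the output $\hat z_N$ does not depend on $\tau$.

*Step 3: the signs move the exact output.* Fix $(U,W)$, and mark quantities of the flipped instance with $\tau$. Define $\bar y_0=y_0$ and

$$
\bar y_{k+1}=\big(I+aU_k(I-\Pi_k)+aW_k\big)\bar y_k\qquad(0\le k\le n).\tag{14}
$$

The matrix in (14) is the identity plus a skew-symmetric matrix, so $\|\bar y_k\|\ge1$. We have

$$
y_{k+1}^\tau-\bar y_{k+1}=Q_k^\tau(y_k^\tau-\bar y_k)+a\tau_kU_k\Pi_k\bar y_k.
$$

Since $y_N^\tau=y_{n+1}^\tau$, it follows that

$$
y_N^\tau=\bar y_{n+1}+\sum_{k=0}^n\tau_kg_k,\qquad g_k=a\,Q_n^\tau\cdots Q_{k+1}^\tau U_k\Pi_k\bar y_k.
$$

The vector $g_k$ depends only on $\tau_{k+1},\dots,\tau_n$. The sum is thus a martingale when the signs are revealed in decreasing order. Put $v_k=a^2\|\Pi_k\bar y_k\|^2$ and $v=\sum_kv_k$. By (12), $v_k\le\|g_k\|^2\le ev_k$.

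The normalized error is

$$
Z=\frac{z_N^\tau-\hat z_N}{\sqrt{d(N+1)}}=Z_0+\sum_k\tau_kg_k,
$$

where $Z_0$ does not depend on $\tau$. Hence $\mathbb E_\tau\|Z\|^2\ge\|Z_0\|^2+v$.

For fixed vectors $x,g$ and a uniform sign,

$$
\mathbb E\|x\pm g\|^4\le\|x\|^4+6\|x\|^2\|g\|^2+\|g\|^4.
$$

Suppose the norm of a partial sum has second moment at most $m$ and fourth moment at most $3m^2$. After the increment $\tau_kg_k$, the same two bounds then hold with $m+ev_k$ in place of $m$. By induction,

$$
\mathbb E_\tau\|Z\|^4\le3\big(\|Z_0\|^2+ev\big)^2\le3e^2\big(\mathbb E_\tau\|Z\|^2\big)^2.
$$

The Paley–Zygmund inequality now gives

$$
\Pr_\tau\big[\|Z\|^2\ge v/2\big]\ge\frac1{12e^2}.\tag{15}
$$

*Step 4: few bits make $v$ large.* Fix $U$ and a string in $\{0,1\}^B$. Run GPU 1 through its evaluation of $F_{n,1}$, answering its requests with successive bits of the string. Discard the string if GPU 1 asks for more than $B$ bits. The run defines projections $\Pi_0,\dots,\Pi_n$ that do not depend on $W$. For every $W$, the actual projections arise from one of these strings.

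For the fixed string, define $\bar y_k$ by (14). Put $D=d-3$ and $\zeta_k=\|\Pi_k\bar y_k\|/a$. We claim that, for $1\le k\le n$ and $t>0$,

$$
\Pr[\zeta_k\le t\mid W_0,\dots,W_{k-2}]\le t^D.\tag{16}
$$

Under this conditioning, $\bar y_k$ is a fixed vector plus $aW_{k-1}\bar y_{k-1}$. By conjugation invariance, $W_{k-1}\bar y_{k-1}/\|\bar y_{k-1}\|$ is uniform on the unit sphere of $\bar y_{k-1}^\perp$, a space of dimension $D+2$. This space meets the range of $\Pi_k$ in dimension at least $D$. Choose a $D$-dimensional subspace $\mathcal H$ of the intersection.

The uniform law on the unit sphere of $\mathbb R^{D+2}$ projects to the uniform law on the unit ball of $\mathbb R^D$ (Archimedes' theorem). So the projection of $\bar y_k$ onto $\mathcal H$ is uniform on a ball of radius $a\|\bar y_{k-1}\|\ge a$. If $\zeta_k\le t$, that projection lies in the ball of radius $at$ about the origin. Comparing volumes proves (16).

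Let $\beta=D/(2t^2)$. By (16) and the inequality $\Gamma(x+1)\le x^x$ for $x\ge1$,

$$
\mathbb E\big[e^{-\beta\zeta_k^2}\mid W_0,\dots,W_{k-2}\big]\le\int_0^\infty e^{-u}(u/\beta)^{D/2}\,du\le t^D.
$$

The variables $\zeta_1,\dots,\zeta_{k-1}$ are determined by $W_0,\dots,W_{k-2}$. Successive conditioning and Markov's inequality therefore give

$$
\Pr\Big[\sum_{k=1}^n\zeta_k^2\le nt^2\Big]\le e^{\beta nt^2}t^{nD}=(\sqrt e\,t)^{nD}.
$$

Choose $t=2^{-B/(nD)}/(2\sqrt e)$. A union bound over the at most $2^B$ strings shows that, with probability at least $1-2^{-nD}\ge\frac12$, the actual execution has

$$
v\ge a^4nt^2\ge\frac{4^{-B/(nD)}}{256\,e\,n}.
$$

Combine this with (15). With probability at least $1/(24e^2)>1/200$, the squared error is at least

$$
\frac{d(N+1)}{512\,e\,n}\,4^{-B/(nD)}.
$$

Since $512e<1400$, the theorem follows. ∎

**Proof of Corollary 2.** For (a), use the basic schedule with $w_0=1$, and apply Proposition 1(b) with $P=2$, $M=8$ and $b\ge8$. Then $q=96\sqrt d\,2^{-b}$. By (8), $2t_{0.001}\le C\sqrt d\,2^{-b}$ for an absolute constant $C$. Both conditions of Theorem 1(iii) hold once $2^b\ge3C$. On the event of that theorem, all codes fit and the error is at most $C\sqrt d\,2^{-b}$.

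For (b) and (c), we first check that the networks of Theorem 2 lie in $\mathcal N$. By (12), $\|\Phi_{m,k+1}\|\le\sqrt{em/k}$ for $1\le k<m$. With (13), this gives (6) with $A=2\sqrt e<4$. The remainders vanish. If $\|z-z_k\|\le\sqrt{dk}$, then (13) gives $\|F_{k,i}z\|\le2(\sqrt e+1)\sqrt d$. Each segment thus has root-mean-square entry at most $2\sqrt2(\sqrt e+1)<8$.

For (b), take $n=N-1$ and $B=Nbd$. Since $b\le\min(N,d)$ and $d\ge6$,

$$
\frac B{n(d-3)}\le(b+2)\frac d{d-3}\le b+10.
$$

For (c), take $n=1$ and $B=bd$, so that $B/(d-3)\le b+6$. In each case, averaging over the distribution of Theorem 2 yields a network on which its bound holds with probability at least $1/200>0.001$. A small enough absolute constant $c$ gives both claims. ∎

### A.5 Sharpness

**Proof of Proposition 2.** Take $d=2$, $z_0=(\sqrt2,0)$, $\lambda_k$ as above, $\phi(t)=t^2/(1+t^2)$, and

$$
F_k(x,y)=(\lambda_k-1)(x,y)+\Big(0,\ \phi\big(y/\sqrt{k+1}\big)\Big).
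$$

Then $z_k=(\sqrt{2(k+1)},0)$, $J_k=(\lambda_k-1)I$ and $\Phi_{n,k}=\sqrt{(n+1)/(k+1)}\,I$. Conditions R1–R5 hold with $\Delta_k=C_0=1$, $\bar h=2\sqrt2$ and $\varepsilon_k=0$.

(a) Let all entries of all $\delta_k$ be independent and uniform on $\{\pm q_k/\sqrt2\}$. By (5) and Jensen's inequality,

$$
\mathbb E\|L_N\|^2\ge\sum_kq_k^2=q^2\sum_k4^{b-b_k}\ge Nq^2.
$$

(b) Let $\delta_1=(0,\pm q/\sqrt2)$ with a uniform sign, and let $\delta_k=0$ for $k>1$. Suppose the sign is positive. Then every $S_k$ and every $r_k(E_k)$ has a nonnegative second coordinate.

Keep only the term $\Phi_{k,2}J_1S_1$ in (10). For $k\ge2$, this shows that the second coordinate of $E_k$ is at least $t_0\sqrt{k+1}$, where $t_0=(\lambda_1-1)q/\sqrt6>0$. Since $\phi$ increases on $[0,\infty)$, each of the terms $k=2,\dots,N-1$ of $R_N$ adds at least $\phi(t_0)$ to the second coordinate. Hence

$$
\frac{\|E_N\|}{\|z_N\|}\ge\frac{(N-2)\,\phi(t_0)}{\sqrt{2(N+1)}}\longrightarrow\infty.\qquad∎
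$$
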